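# MULTIPATH MITIGATION USING ℓ₀ MINIMIZATION: A CORRECTED THEOREM WITH A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit Yeredor's theorem on identifying an Auto-Regressive (AR) source, observed through integer-delay multipath, from the filter that makes the received autocorrelation sparsest. The theorem is false as printed, even for symmetric filters. Its proof uses two premises which do not follow from its hypotheses: that the channel cancels no spectral pole, and that the taps of the channel's *autocorrelation* are well separated. Under these premises we give a shorter proof, which also doubles the bound on the filter's excess length. The doubled bound is sharp. Under a stronger separation condition, a pigeonhole argument removes the first premise.

## 1. INTRODUCTION

Echoes distort the spectrum of an AR source by adding zeros to it. When the echoes are few, the source may be identified by seeking the Finite Impulse Response (FIR) filter whose convolution with the received autocorrelation has the fewest nonzero entries, namely the smallest ℓ₀ norm. This approach is due to Yeredor [3], whose Theorem 1 asserts that it recovers the source whenever the path delays are integers and sufficiently far apart.

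The proof in [3] treats two cases. A filter of minimal length must spend all its zeros on canceling the spectral poles. For a longer filter, it is argued that extra zeros produce non-overlapping copies of the channel's autocorrelation, and hence at least double the ℓ₀ norm. This reasoning requires that

1. None of the poles has already been canceled by the channel; and
2. The taps of the channel's autocorrelation are well separated.

Neither follows from separation of the delays. In particular, the taps lie at *differences* of delays, and these can be adjacent even when the delays are far apart. As we show in Section 4, either failure can invalidate the conclusion. The literal statement therefore has no proof. We prove it instead in every case where these two premises hold, with half the separation that the original argument needs.

The simplification comes from looking at a competing filter's output only at the taps of the intended output. If the competing output is finite, the scaling constraint forces the two to agree there, so a competitor that is equally sparse has no entries left to place elsewhere. This replaces both the case distinction and the doubling argument. The shifted copies may now overlap, because we never examine the lags where they do.

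The pole-cancellation step is taken from [3]. It leads to a question about sparse multiples of a polynomial, a subject studied algorithmically by Giesbrecht *et al.* [1]. Commutativity of convolution and separation of spikes were also used by Saligrama and Zhao [2], for a different AR deconvolution problem. The sequel [4] concerns ℓ₁ minimization and mentions conditions for ℓ₀ consistency. We have seen only its abstract, and cannot say whether it amends those of [3].

## 2. PROBLEM FORMULATION

Let $s[n]$ be a real stationary AR process of order $P$, with driving-noise variance $\sigma_w^2>0$ and polynomial

$$A(z)=1+a_1z^{-1}+\cdots+a_Pz^{-P},\qquad a_P\neq0,$$

whose zeros lie inside the unit circle. The received signal is

$$x[n]=\sum_{m=0}^{M}g_m\,s[n-d_m],\tag{1}$$

with nonzero real gains $g_m$ and integer delays $0=d_0<\cdots<d_M$. Write $B(z)=\sum_m g_mz^{-d_m}$, and let $h[\ell]$ and $\beta[\ell]$ be the finite sequences with Z-transforms

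$$H(z)=\frac{A(z)A(1/z)}{\sigma_w^2},\qquad F(z)=B(z)B(1/z),\tag{2}$$

respectively. The outermost nonzero entries of $h$ are at $\pm P$, and $\beta[0]=\sum_m g_m^2>0$. The spectrum of $x[n]$ is $F/H$, so its autocorrelation satisfies $h*R_{xx}=\beta$.

Fix $K\ge P$. For a filter $\tilde h$ supported in $[-K,K]$, denote its Z-transform by $\tilde H$ and its output by $\tilde\beta=\tilde h*R_{xx}$. The problem is

$$\min_{\tilde h}\ \|\tilde\beta\|_0\qquad\text{s.t.}\qquad\tilde\beta[0]=1.\tag{3}$$

Let $T=\{\ell:\beta[\ell]\ne0\}$ be the set of *taps* of $\beta$. The only feasible multiple of $h$ is $h/\beta[0]$, and its output has ℓ₀ norm $|T|$.

We distinguish two distances, both taken to be infinite when $M=0$:

- $D$ is the minimum distance between two delays.
- $\Delta$ is the minimum distance between two elements of $T$.

Theorem 1 of [3] claims that $h/\beta[0]$ is the solution of (3) whenever $K<P+D/2$. The two premises used in its proof are that $H$ and $F$ have no common zero in $\mathbb C\setminus\{0\}$, and that $K<P+\Delta/2$.

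## 3. AR IDENTIFICATION THROUGH ℓ₀ MINIMIZATION

Applying the two filters to $R_{xx}$ in either order gives

$$h*\tilde\beta=\tilde h*\beta.\tag{4}$$

**Theorem 1.** *Assume the model (1), and that $H$ and $F$ have no common zero in $\mathbb C\setminus\{0\}$. If $P\le K<P+\Delta$, then $h/\beta[0]$ is the unique solution of (3).*

*Proof.* Let $\tilde h$ be feasible with $\|\tilde\beta\|_0\le|T|$. Since $\tilde\beta$ is finite, (4) says that the Laurent polynomial $H$ divides $\tilde HF$. Being coprime to $F$, it divides $\tilde H$. Thus $\tilde h=u*h$ and $\tilde\beta=u*\beta$ for a finite sequence $u$, which is supported in $|k|\le K-P$ because $h[\pm P]\ne0$. As $K-P<\Delta$,

$$\tilde\beta[t]=\sum_{|k|\le K-P}u[k]\,\beta[t-k]=u[0]\,\beta[t]\qquad\forall t\in T.\tag{5}$$

Taking $t=0$ gives $u[0]=1/\beta[0]$. So (5) already supplies $|T|$ nonzero entries of $\tilde\beta$, and there can be no others. Hence $\tilde\beta=\beta/\beta[0]$, and canceling $F$ in (4) gives $\tilde h=h/\beta[0]$. □

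In the absence of common zeros, the statement of [3] therefore holds whenever $\Delta\ge D/2$. This includes every single-reflection channel, and every channel whose delays are multiples of $D$. It also holds for arbitrary integer delays when $K=P$.

Common zeros are exceptional. They require $B(p)=0$ or $B(1/p)=0$ for some zero $p$ of $A$. For a given source and given delays, this confines the gains to finitely many proper subspaces. Moreover, when the taps are farther apart, common zeros do no harm and no factorization is needed.

**Theorem 2.** *Assume the model (1), with common zeros allowed. If $K\ge P$ and $\Delta>2(K+P)$, then $h/\beta[0]$ is the unique solution of (3).*

*Proof.* Let $\tilde h$ be feasible with $\|\tilde\beta\|_0\le|T|$. Since $\Delta>2K$, (4) gives

$$(h*\tilde\beta)[t+k]=\beta[t]\,\tilde h[k]\qquad\forall t\in T,\ |k|\le K.\tag{6}$$

Some $\tilde h[k]$ is nonzero, so $\tilde\beta$ has a nonzero entry in each window $|\ell-t|\le K+P$, $t\in T$. These $|T|$ windows are disjoint, so each contains exactly one such entry. In the window around $0$, that entry is $\tilde\beta[0]=1$. For $t=0$ the left side of (6) involves only this window, and (6) becomes $h[k]=\beta[0]\tilde h[k]$. □

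Since $h$ is symmetric, both theorems remain valid if (3) is restricted to symmetric filters, as in the implementation in [3].

## 4. COUNTEREXAMPLES

Examples 1–3 satisfy all the hypotheses of Theorem 1 of [3] and contradict its conclusion. Example 4 shows that the length bound in our Theorem 1 is sharp.

**Example 1 (common zeros).** For any integer $D\ge1$, take $K=P=D$ and

$$A(z)=B(z)=1-\tfrac12z^{-D}.$$

Then $\Delta=D$ and $|T|=3$. However, $x[n]$ is white, so the feasible filter $\tilde H=1/\sigma_w^2$ gives $\|\tilde\beta\|_0=1$.

In the remaining examples $A(z)=1-\frac12z^{-1}$, so $P=1$, and all gains equal $1$. The zeros of $H$ are $\frac12$ and $2$, where $F$ is positive, so there are no common zeros. These examples rest on the familiar fact that differencing a constant run leaves only its edges.

**Example 2 (adjacent taps).** Take the delays $0,5,8,14,18$. Here $D=3$, so $K=2$ satisfies $K<P+D/2$. The ten positive differences are distinct, and form the runs

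$$\{3,4,5,6\},\quad\{8,9,10\},\quad\{13,14\},\quad\{18\}.$$

Thus $\beta$ equals $1$ at these lags and their negatives, $\beta[0]=5$, and $|T|=21$. The filter

$$\tilde H(z)=\tfrac15(1-z^{-1})H(z)$$

is feasible, with output $\frac15(\beta[\ell]-\beta[\ell-1])$. Each of the nine constant runs of $\beta$ contributes two nonzero entries, so $\|\tilde\beta\|_0=18<21$.

**Example 3 (a symmetric competitor).** Take the 23 delays

$$0,4,8\qquad\text{and}\qquad100,103,\ldots,157.$$

Again $D=3$, and we take $K=2$. Differences within the two groups give 43 taps: the 39 multiples of $3$ in $[-57,57]$, together with $\pm4$ and $\pm8$.

Positive differences between the groups form three progressions of step $3$, running from $92$ to $149$, from $96$ to $153$, and from $100$ to $157$. They lie in different residue classes modulo $3$. Hence $|T|=43+2\cdot60=163$, and $\beta[\ell]=1$ for $98\le|\ell|\le151$.

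Since $\beta[0]=23$ and $\beta[\pm1]=0$, the symmetric filter

$$\tilde H(z)=\tfrac1{46}(2-z-z^{-1})H(z)$$

is feasible. Its output is a multiple of the second difference of $\beta$, and vanishes unless

$$|\ell|\le58,\qquad91\le|\ell|\le98,\qquad\text{or}\qquad151\le|\ell|\le158.$$

Therefore $\|\tilde\beta\|_0\le117+16+16=149<163$.

**Example 4 (sharpness).** For any integer $\Delta\ge1$, take the delays $0,\Delta,2\Delta$, so that $\beta$ has five taps, spaced $\Delta$ apart. With $K=P+\Delta$, the symmetric filter

$$\tilde H(z)=\tfrac12(2-z^{\Delta}-z^{-\Delta})H(z)$$

is feasible. Its output has Z-transform $\frac12(2-z^{3\Delta}-z^{-3\Delta})$, so $\|\tilde\beta\|_0=3<5$. The condition $K<P+\Delta$ thus cannot be relaxed to $K\le P+\Delta$.

## 5. CONCLUSION

The delay-separation condition $K<P+D/2$ does not by itself ensure that ℓ₀ minimization identifies an AR source. With integer delays and the exact autocorrelation, identification is guaranteed when no pole is canceled by the channel and $P\le K<P+\Delta$. This range is sharp, and contains the range $P\le K<P+\Delta/2$ supported by the original argument. The proof needs one divisibility step and the identity (5). If $K\ge P$ and $\Delta>2(K+P)$, identification is guaranteed even when poles are canceled.
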